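# The Price of Many Machines in Distributed Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In divide-and-conquer quantile regression, $N$ observations are split among $S$ machines, and each machine reports its regression quantiles at $K$ levels. The average of the reports stops matching the full-sample estimator when $S$ reaches $N^{1/2}$. We ask what the best function of the same reports can achieve. In smooth linear quantile models with a known design law, the rate $N^{-1/2}$ remains attainable for $S=N^\alpha$ with any $\alpha<1$. The optimal asymptotic covariance is a step function of $\alpha$, with break points $1/2,3/4,5/6,\dots$. We determine every step and construct a rule that attains it. For a single sample quantile the variance is multiplied by $1,\,7/6,\,149/120,\dots$, the partial sums of the series for $\arcsin 1=\pi/2$. In every dimension, the loss beyond $N^{1/2}$ machines has exact order $K^{-1/2}$. If only the conditional median is linear, the staircase ends after one step, and the minimax rate is $N^{-1/2}+(S/N)^2$.

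## 1. Introduction

Data that are too large for one computer, or that are held at many sites, are often analysed by fitting the same model to each part and sending only the fitted coefficients to a master machine. For quantile regression, this scheme was studied by Volgushev, Chao and Cheng (2019), henceforth VCC. An i.i.d. sample of size $N$ is split into $S$ parts of size $n$, and machine $s$ reports
$$
\hat\beta^s(\tau_k)=\arg\min_{b\in\mathbb R^m}\sum_{i=1}^n\rho_{\tau_k}(Y_{is}-Z_{is}^\top b),\qquad k=1,\dots,K,
$$
where $\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\})$. VCC say that an estimator obeys the *oracle rule* if it has the limit law of the full-sample estimator. For the average of the reports, they prove that $S=o(N^{1/2}/\log N)$ is sufficient and $S=o(N^{1/2})$ is necessary.

Ways around this limit usually give the machines more to do. Chen, Liu and Zhang (2019) and Tan, Battey and Zhou (2022) use several rounds of communication. Bias corrections use additional local statistics or fits (Zhang, Duchi and Wainwright, 2013; Franguridi, Gafarov and Wüthrich, 2020). In the related panel problem, such corrections reach the analogue of $S=o(N^{3/4})$ (Arellano, Higgins and Weidner, 2026; Chiang and Wu, 2026).

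We leave the reports unchanged and ask **how much information they contain once averaging has failed**. The closest result we know is that of Liu and Ihler (2014). They bound the second-order loss of arbitrary combinations of local maximum likelihood estimators for a fixed number of machines. Particular nonlinear rules have also been studied. Taking a median of the reports multiplies the variance by $\pi/2$ (Rousseeuw and Bassett, 1990; Minsker and Strawn, 2017; Labo, 2024). These results do not say whether a first-order loss is unavoidable, or how large it must be.

Our main theorem answers both questions in the linear model of VCC, for fixed $m$ and $K$. For $m=K=1$ it gives the following table.

| Number of machines | Optimal variance divided by oracle variance |
|---|---|
| $S\ll N^{1/2}$ | $1$ |
| $N^{1/2}\lesssim S\ll N^{3/4}$ | $7/6$ |
| $N^{3/4}\lesssim S\ll N^{5/6}$ | $149/120$ |
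| $N^{5/6}\lesssim S\ll N^{7/8}$ | $2161/1680$ |
| limit of the sequence | $\pi/2$ |

The steps have a simple origin. A report depends on the quantile curve in a window of width about $n^{-1/2}$. The $p$-th derivative of the curve therefore changes the law of the report by order $n^{-(p-1)/2}$, and it becomes a nuisance parameter when $S$ reaches $n^{p-1}$. Odd derivatives are orthogonal to the target and cost nothing. Each even derivative gives a step.

We also show that additional levels buy back efficiency at the rate $K^{-1/2}$. Finally, we find the minimax rate when the model is linear only at the reported level.

The proofs rest on a saddlepoint formula for the joint density of regression quantiles. It starts from the exact density of Koenker and Bassett (1978), as does the normal approximation of Portnoy (2012). Saddlepoint approximations for M-estimators and for median regression appear in Field (1982) and Spady (1991). Here we need a version that is smooth in the underlying distribution, uniformly in $n$.

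Section 2 describes the procedures, Section 3 states the results, and Section 4 discusses inference. Proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\rightsquigarrow$ for weak convergence, $\preceq$ for the Loewner order, and $\circ$ for entrywise products and powers. Limits are taken as $N\to\infty$.

## 2. Two procedures for aggregating regression quantiles

The regressor $Z=(1,X^\top)^\top\in\mathbb R^m$ has a known law with support $\mathcal Z$. By affine equivariance we assume $E[ZZ^\top]=I$. The levels $\tau_1<\dots<\tau_K$ are fixed. Put $d=mK$, and write vectors in $\mathbb R^d$ in $K$ blocks.

The reports are $\hat b^s=(\hat\beta^s(\tau_k))_k$ and the target is $\theta_0=(\beta(\tau_k))_k$, where $z^\top\beta(\tau_k)$ is the conditional $\tau_k$-quantile. For $m=1$, machines report the smallest minimiser. An *aggregation rule* is any measurable function of $\hat b^1,\dots,\hat b^S$.

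Let $f_k(z)$ be the conditional density of $Y$ at its $\tau_k$-quantile. Define
$$
J_k=E[f_k(Z)ZZ^\top],\quad J=\operatorname{diag}(J_k),\quad V=(\tau_k\wedge\tau_l-\tau_k\tau_l)_{k,l}\otimes I,\quad \Sigma=J^{-1}VJ^{-1}.
$$
Thus $\Sigma$ is the oracle covariance. Let $\phi$ be the $\mathcal N(0,\Sigma)$ density and $E_\phi$ the corresponding expectation. For a vector field $v$ on $\mathbb R^d$, set
$$
\delta v(x)=x^\top\Sigma^{-1}v(x)-\operatorname{div}v(x).
$$

Suppose the model is linear at all levels near $\tau_1,\dots,\tau_K$. Put $\theta_p=(\beta^{(p)}(\tau_k)/p!)_k$, so that $f_k(z)=1/z^\top\theta_{1k}$. For $p\ge0$ and $a\in\mathbb R^d$, define fields $v_{p,a}$ and scores $\ell_p$ by
$$
v_{p,a}(x)_k=J_k^{-1}E\big[Z\,(Z^\top a_k)\,f_k(Z)^{p+1}(Z^\top x_k)^p\big],\qquad a^\top\ell_p=\delta v_{p,a}. \tag{2.1}
$$
Given $j\ge0$, stack $\ell=(\ell_0,\dots,\ell_{2j+1})$ and put $\mathcal I=E_\phi[\ell\ell^\top]$. This matrix is invertible (Appendix B.1). Let
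$$
\Omega_j=\text{the upper left }d\times d\text{ block of }\mathcal I^{-1}. \tag{2.2}
$$
These quantities depend on the unknown distribution only through $\theta_1$.

The **rule of order $j$** is a one-step estimator of $\theta=(\theta_0,\dots,\theta_{2j+1})$ in the coordinates $u_p=n^{(1-p)/2}\theta_p$. It uses the approximate density $\omega_{n,\theta}$ of a report, defined in Appendix A.2, and the constant $M$ of Section 3.1.

1. From the first $\lceil S^{1/2}\rceil$ reports, compute the mean $\theta_0^\circ$ and the sample covariance $\Sigma^\circ/n$. Put $\theta_{1k}^\circ=\{\tau_k(1-\tau_k)\}^{-1/2}(\Sigma_{kk}^\circ)^{1/2}E[Z]$. Let $\Theta_N$ be the convex set of all $\theta$ such that $|\theta_{pk}|\le2M$, $\inf_{\mathcal Z}z^\top\theta_{1k}\ge1/(2M)$ and
$$\sqrt n\,|\theta_0-\theta_0^\circ|+|\theta_1-\theta_1^\circ|\le(S^{-1/4}+n^{-1/2})^{1/2}.$$
2. With $\ell$ and $\mathcal I$ evaluated at $\theta_1^\circ$, put $h(b)=\mathcal I^{-1}\ell(x^\circ)\mathbf 1\{|x^\circ|\le\log n\}$, where $x^\circ=\sqrt n(b-\theta_0^\circ)$. Let $\bar h$ be the mean of $h$ over the remaining reports, and let $\Gamma(u)=\int h\,\omega_{n,\theta}$.
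3. Let $\hat u$ minimise $|\bar h-\Gamma(u)|$ over $\theta\in\Theta_N$. Put $\tilde u=\hat u+\bar h-\Gamma(\hat u)$ and return $\tilde\theta^{(j)}=n^{-1/2}\tilde u_0$.

If a step is undefined, return the average of the reports.

For median regression ($K=1$, $\tau_1=1/2$) there is also a closed-form **skewness rule**. Let $\bar\beta$ be the average of the reports, and let $(\hat\sigma_i^2,\hat e_i)$ be the eigenpairs of their sample covariance. Let $\hat\kappa_{ikl}$ be their third central sample moments in this eigenbasis. Put
$$
\check\beta=\bar\beta-\sum_{i,l=1}^m\frac{\hat\kappa_{ill}}{2\hat\sigma_l(\hat\sigma_l+2\hat\sigma_i)}\,\hat e_i. \tag{2.3}
$$
In one dimension this is the approximation of Haldane (1942) to the median of a nearly normal law.

## 3. Theoretical analysis

Two conditions are in force from now on.

- **(A1)** If $m\ge2$, then $X$ is bounded and has a bounded Lebesgue density.
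- **(A2)** $S\to\infty$ and $\log N=O(\log n)$.

A rule $\tilde\theta$ is *centred* on a class of distributions if, along every sequence $P_N$ in the class, $\sqrt N(\tilde\theta-\theta_0(P_N))$ is tight and all its weak limit points have mean zero. It obeys the *oracle rule* on the class if $\sqrt N\,\Sigma(P_N)^{-1/2}(\tilde\theta-\theta_0(P_N))\rightsquigarrow\mathcal N(0,I)$ along every such sequence.

### 3.1. Models that are linear on an interval of levels

Let $\mathcal T=[\tau_L,\tau_U]\subset(0,1)$ contain the levels in its interior. For $L\ge2$, let $\mathcal P_L$ consist of the models in which $Y$ given $Z=z$ has a continuous law with $u$-quantile $z^\top\beta(u)$ for $u\in\mathcal T$, where $\beta\in C^L(\mathcal T)$ and
$$
\max_{p\le L}\sup_{\mathcal T}|\beta^{(p)}|<M,\qquad \inf_{z\in\mathcal Z,\,u\in\mathcal T}z^\top\beta'(u)>1/M .
$$

**Theorem 3.1.**

(i) *Let $j\ge0$, $L\ge2j+2$ and $S=o(N^{1-1/(2j+2)})$. Along every sequence $P_N\in\mathcal P_L$,*
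$$
\sqrt N\,\Omega_j(P_N)^{-1/2}\big(\tilde\theta^{(j)}-\theta_0(P_N)\big)\rightsquigarrow\mathcal N(0,I).
$$

(ii) *Let $j\ge1$, $L\ge2$ and $S\gtrsim N^{1-1/(2j)}$. Fix $P\in\mathcal P_L$ and $e\in\mathbb R^d$. If $\tilde\theta$ is centred on $\mathcal P_L$, then every weak limit point $T$ of $\sqrt N(\tilde\theta-\theta_0)$ under $P$ satisfies $E(e^\top T)^2\ge e^\top\Omega_j(P)e$.*

(iii) *If in addition $S\gg N^{1-1/(2j)}$, then every rule $\tilde\theta$, centred or not, satisfies*
$$
\liminf_{N\to\infty}\ \sup_{P'\in\mathcal O}N\,E_{P'}\big\{e^\top(\tilde\theta-\theta_0(P'))\big\}^2\ge e^\top\Omega_j(P)e
$$
*for every neighbourhood $\mathcal O$ of $P$ in the $C^L$ distance between coefficient curves.*

Thus $\Omega_j$ is the optimal covariance on the whole range $N^{1-1/(2j)}\lesssim S\ll N^{1-1/(2j+2)}$. The lower bounds hold at every model in the class, however large $L$ is. The next result describes the steps.

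**Theorem 3.2.**

(a) *We have $\Sigma=\Omega_0\preceq\Omega_1\preceq\Omega_2\preceq\cdots$, and $\Omega_1-\Sigma$ is positive definite.*

(b) *Let $m=1$ and write $\Sigma=DRD$, with $D$ diagonal and $R$ a correlation matrix. Then*
$$
\Omega_j=D\Big\{\sum_{i=0}^j\binom{2i}{i}4^{-i}\big(R^{\circ2i}\circ R^{-1}+2iI\big)^{-1}\Big\}D.
$$
*In particular, for $K=1$,*
$$
\frac{\Omega_j}{\Sigma}=\sum_{i=0}^j\binom{2i}{i}\frac{4^{-i}}{2i+1}\ \uparrow\ \frac\pi2 .
$$

(c) *Let $m\ge1$, $j\ge1$ and $\tau_k=\tau_L+k(\tau_U-\tau_L)/(K+1)$. The eigenvalues of each diagonal $m\times m$ block of $\Omega_j-\Sigma$ lie in $[cK^{-1/2},CK^{-1/2}]$, where $c,C>0$ do not depend on $K$.*

For averaging, VCC found that the requirements on $S$ and $K$ do not interact. Part (c) shows that under optimal aggregation they do: a finer grid compensates for a large number of machines.

**Corollary 3.3 (Oracle rule).** *Some aggregation rule obeys the oracle rule on $\mathcal P_L$ if and only if $S=o(N^{1/2})$. In that case the average does.*

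For the present designs and a fixed grid, this removes the logarithm from VCC's sufficient condition and extends their necessary condition to all rules.

### 3.2. Models that are linear at a single level

Let $K=1$, $\tau=\tau_1$ and $m\ge2$. Let $\mathcal Q_L$ consist of the models $Y=Z^\top\beta+\varepsilon$ with $|\beta|<M$ whose conditional error distribution $F$ satisfies
$$
F(0|z)=\tau,\qquad \inf_z\partial_yF(0|z)>1/M,\qquad \max_{1\le p\le L}\sup_{y,z}|\partial_y^pF(y|z)|<M.
$$
We take $M$ large enough for the class to contain a model with i.i.d. normal errors.

**Theorem 3.4.** *Let $L\ge4$. Put $r=2$ if $\tau=1/2$ and $r=1$ otherwise.*

(i) *There is $c>0$ such that*
$$
\liminf_{N\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal Q_L}P\big\{|\tilde\beta-\beta|\ge c\,(N^{-1/2}+n^{-r})\big\}\ge\tfrac14,
$$
*where the infimum is over all aggregation rules.*

(ii) *The error $O_P(N^{-1/2}+n^{-r})$ is attained, uniformly on $\mathcal Q_L$, by $\check\beta$ if $\tau=1/2$ and by $\bar\beta$ otherwise.*

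(iii) *Let $\tau=1/2$ and $N^{1/2}\lesssim S\ll N^{3/4}$. Then $\sqrt N(\check\beta-\beta)$ is asymptotically normal with mean zero. In an eigenbasis of $\Sigma$ with eigenvalues $\sigma_i^2$, its limiting covariance is diagonal with entries*
$$
\sigma_i^2\Big\{\frac76+\sum_{l\ne i}\frac{\sigma_l^2}{2(\sigma_l+2\sigma_i)^2}\Big\}.
$$
*This covariance is optimal among rules centred on $\mathcal Q_L$.*

Linearity at nearby, unreported levels is therefore essential in Theorem 3.1. Without it, the rate $N^{-1/2}$ is attainable at the median exactly when $S\lesssim N^{3/4}$. No symmetry of the errors is assumed.

## 4. Practical aspects of inference

The matrix $\Omega_j$ is continuous in $\theta_1$, so its value $\Omega_j^\circ$ at the pilot estimate is consistent. Under the conditions of Theorem 3.1(i), the interval
$$
e^\top\tilde\theta^{(j)}\pm z_{1-\alpha/2}\,(e^\top\Omega_j^\circ e/N)^{1/2}
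$$
has asymptotic coverage $1-\alpha$, uniformly on $\mathcal P_L$. It needs no bandwidth and no further communication.

The sample covariance of the reports, which VCC use for inference, estimates $\Sigma/n$. Intervals based on it must be widened beyond $N^{1/2}$ machines. For $m=K=1$, the factor is about $1.08$ on the first step and never exceeds $\sqrt{\pi/2}\approx1.25$.

Our results are asymptotic, with $m$ and $K$ fixed, and we have not examined finite-sample performance. Knowledge of the design law strengthens the lower bounds, but the rule of order $j$ requires it when $m\ge2$. The skewness rule uses only $E[ZZ^\top]$.

## Appendix A. The density of a report

All constants are uniform over the model class. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. By (A2), it remains negligible after multiplication by $S$.

### A.1. A saddlepoint representation

Let $\mathbb B$ be the Banach space of bounded measurable maps $\mathcal Z\to\mathbb R^K$, and regard $\boldsymbol\tau=(\tau_k)_k$ as a constant map. For $b\in\mathbb R^d$, put
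$$G_{b,k}(z)=F_{Y|Z}(z^\top b_k|z),\qquad g_{b,k}(z)=f_{Y|Z}(z^\top b_k|z).$$
In both model classes, for small $y=b-\theta_0$,
$$
G_{b,k}(z)=\tau_k+f_k(z)z^\top y_k+O(|y|^2),\qquad g_{b,k}=f_k+O(|y|). \tag{A.1}
$$

Let $G\in\mathbb B$ be near $\boldsymbol\tau$, and let $g\in\mathbb B$ have entries in a fixed compact subinterval of $(0,\infty)$. Set $G_0=0$, $G_{K+1}=1$ and $c_{kl}=\mathbf 1\{k<l\}-\tau_l$.

For each $k$, let $U_{k1},\dots,U_{k,m-1}$ be independent and uniform on $(-\tau_k,1-\tau_k]$. Let $U_{km}$ be the point of this interval for which $\sum_iU_{ki}\equiv(n-m)\tau_k\pmod1$. Let $Z_1,\dots,Z_m$ be independent copies of $Z$, independent of these variables. For $t\in\mathbb C^d$, define
$$
\mathcal M_G(t)=\sum_{k=0}^KE\Big[(G_{k+1}-G_k)(Z)\exp\Big\{\sum_lc_{kl}t_l^\top Z\Big\}\Big],
$$
$$
\mathcal W_g(t)=\prod_{k=1}^K\frac1{m!}E\Big[\det(Z_1,\dots,Z_m)^2\prod_{i=1}^mg_k(Z_i)\exp\Big\{Z_i^\top\Big(U_{ki}t_k+\sum_{l\ne k}c_{kl}t_l\Big)\Big\}\Big].
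$$
Expanding the determinants gives $\mathcal W_g(0)=\prod_k\det E[g_kZZ^\top]$.

Put $\mu(h)=(E[h_k(Z)Z])_k$. Then $\nabla\mathcal M_G(0)=\mu(G-\boldsymbol\tau)$ and $\nabla^2\mathcal M_{\boldsymbol\tau}(0)=V$. By the implicit function theorem, the real minimiser $t_G$ of $\mathcal M_G$ is smooth in $G$. Put $H(G)=-\log\mathcal M_G(t_G)$. Taylor expansion gives
$$
t_{\boldsymbol\tau+h}=-V^{-1}\mu(h)+O(\|h\|^2),\qquad H(\boldsymbol\tau+h)=\tfrac12\mu(h)^\top V^{-1}\mu(h)+O(\|h\|^3). \tag{A.2}
$$
With $\nu=n-d$ and a small fixed $\epsilon>0$, define
$$
\omega_n(G,g)=\frac{n!}{\nu!\,(2\pi)^d}\int_{|\eta|\le\epsilon}(\mathcal W_g\mathcal M_G^\nu)(t_G+\mathrm i\eta)\,d\eta=:n^{d/2}e^{-nH(G)}A_n(G,g). \tag{A.3}
$$

**Lemma A.1.** *For $G$ in a fixed neighbourhood of $\boldsymbol\tau$ and all large $n$:*

(a) *The Fréchet derivatives of $H$ and $\log A_n$ of each order are bounded uniformly in $n$.*

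(b) *$A_n(\boldsymbol\tau,g)=(2\pi)^{-d/2}(\det V)^{-1/2}\mathcal W_g(0)+O(n^{-1})$. The same relation holds for the derivatives in $g$.*

(c) *There are $\epsilon_0,c>0$ such that a report has density $\omega_n(G_b,g_b)+O(e^{-cn})$ on $|b-\theta_0|\le\epsilon_0$. It lies outside this ball with probability $O(e^{-cn})$.*

*Proof.* Put $\varphi_G(\eta)=\mathcal M_G(t_G+\mathrm i\eta)/\mathcal M_G(t_G)$. For every $G$ we have $\varphi_G(0)=1$ and $\nabla\varphi_G(0)=0$. Hence each derivative of $\varphi_G$ in $G$ is $O(|\eta|^2)$. For small $\epsilon$, also $|\varphi_G(\eta)|\le e^{-c|\eta|^2}$ on $|\eta|\le\epsilon$.

A derivative of order $p$ of $\mathcal W_g(t_G+\mathrm i\eta)\varphi_G(\eta)^\nu$ in $(G,g)$ is therefore bounded by $C(1+n|\eta|^2)^pe^{-cn|\eta|^2}$. This has integral $O(n^{-d/2})$, so the derivatives of $A_n$ are bounded.

At $G=\boldsymbol\tau$, substitute $\eta=\xi/\sqrt\nu$. The integrand in (A.3) becomes
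$$
e^{-\xi^\top V\xi/2}\{\mathcal W_g(0)+\nu^{-1/2}(\text{an odd polynomial in }\xi)\}+O\big(\nu^{-1}(1+|\xi|)^6e^{-c|\xi|^2}\big).
$$
The odd term integrates to zero. The same expansion applies to a derivative of $\mathcal W_g$ in $g$. This proves (b). Since $A_n$ is real, it is then bounded below near $\boldsymbol\tau$, and (a) follows. We prove (c) in three steps.

*Step 1: exact representation.* At each level, some minimiser interpolates a set $h_k$ of $m$ observations. Almost surely no hyperplane contains $m+1$ observations. Such a fit $b_k$ is optimal exactly when
$$
\sum_{i\in h_k}u_iZ_i+\sum_{i\notin h_k}Z_i\big(\mathbf 1\{Y_i<Z_i^\top b_k\}-\tau_k\big)=0 \tag{A.4}
$$
for some $u_i\in[-\tau_k,1-\tau_k]$. It is the unique optimum if all $u_i$ are interior.

Let $m\ge2$. Fix the indicators and set one $u_i$ equal to an endpoint. Then (A.4) imposes a nontrivial affine condition on $X_i$, which has probability zero. For $m=1$, the smallest minimiser corresponds to $u_i\in(-\tau_k,1-\tau_k]$. We may thus use half-open intervals in both cases.

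For $b$ near $\theta_0$, the $K$ hyperplanes are strictly ordered on $\mathcal Z$. The sets $h_k$ are then disjoint, and there are $n!/(\nu!\,m!^K)$ ways to choose them. Changing variables from the interpolated responses to $b$ gives the factor $\prod_k|\det(Z_i)_{i\in h_k}|\prod_{i\in h_k}g_{b,k}(Z_i)$.

Let $T\in\mathbb R^d$ be the contribution of the other $\nu$ observations to the equations (A.4). Its moment generating function is $\mathcal M^\nu$, where $\mathcal M=\mathcal M_{G_b}$. Discard the event that one of the $K+1$ regions cut out by the hyperplanes contains fewer than two of these observations. This changes the density of the report by $O(e^{-cn})$.

Let $\widetilde{\mathcal M}$ be the transform of $T$ on the remaining event, and let $\mathcal M_{(k)}$ be the summands of $\mathcal M$. On the set $t_G+\mathrm i\mathbb R^d$, the multinomial formula gives
$$
\widetilde{\mathcal M}=\mathcal M^\nu+O(e^{-cn}),\qquad|\widetilde{\mathcal M}|\le\nu^{2K+2}\prod_k|\mathcal M_{(k)}|^2\Big(\sum_k|\mathcal M_{(k)}|\Big)^{\nu-2K-2}. \tag{A.5}
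$$

*Step 2: inversion.* Let $\mathbb D=([-\pi,\pi]\times\mathbb R^{m-1})^K$, and let $\eta'$ collect the non-intercept coordinates of $\eta$. For $m\ge2$, the modulus $|\mathcal M_{(k)}|$ is that of the Fourier transform of a bounded, compactly supported function, evaluated at $\lambda_k=\sum_lc_{kl}\eta_l'$. The map $\eta'\mapsto(\lambda_1,\dots,\lambda_K)$ is a linear bijection. By Plancherel's theorem, $\int_{\mathbb D}\prod_k|\mathcal M_{(k)}|^2\le C$. For $m=1$ this bound is trivial.

Fourier inversion now gives the density of $T$ on the remaining event, with respect to counting measure in the intercept coordinates and Lebesgue measure in the others. At $-v$ it equals
$$(2\pi)^{-d}\int_{\mathbb D}e^{(t_G+\mathrm i\eta)^\top v}\,\widetilde{\mathcal M}(t_G+\mathrm i\eta)\,d\eta.$$
Integrate this over the values of $v$ allowed by (A.4), using the first $m-1$ of the $u_i$ at each level as coordinates. The Jacobian supplies a second determinant at each level. The intercept coordinate of (A.4) gives the congruence that defines $U_{km}$. Hence the density of the report is
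$$\frac{n!}{\nu!\,(2\pi)^d}\int_{\mathbb D}(\mathcal W_{g_b}\widetilde{\mathcal M})(t_G+\mathrm i\eta)\,d\eta+O(e^{-cn}).$$

*Step 3: truncation.* First let $G=\boldsymbol\tau$. On $|\eta'|\ge1$ we have $\sum_k|\mathcal M_{(k)}|\le1-c$, because $X$ has a density. On the compact set $\{\eta\in\mathbb D:|\eta'|\le1,\ |\eta|\ge\epsilon\}$ we have $|\mathcal M|\le1-c$. Indeed, $|\mathcal M|=1$ forces $\eta'=0$, and then forces the intercept frequencies to vanish.

Both bounds persist for $G$ near $\boldsymbol\tau$, since each summand changes by $O(\|G-\boldsymbol\tau\|)$ uniformly in $\eta$. Together with (A.5), they prove the density formula.

Finally, on a small sphere around $\beta(\tau_k)$, the expected increase of the check loss is bounded below. The loss increments are bounded and Lipschitz. Hoeffding's inequality on a finite net and convexity give the tail bound. ∎

Write $x=\sqrt n(b-\theta_0)$. By (A.1), (A.2) and the lemma,
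$$
n^{-d/2}\omega_n(G_b,g_b)=\phi(x)\{1+O(n^{-1/2}(1+|x|)^3)\},\qquad|x|\le2\log n. \tag{A.6}
$$
After decreasing $\epsilon_0$, the left side is at most $Ce^{-c|x|^2}$ for $|x|\le\epsilon_0\sqrt n$. The event $|x|>\frac12\log n$ therefore has negligible probability.

Up to a negligible error in total variation, we may thus treat the reports as independent draws from the normalised restriction of $\omega_n$ to any set between $\{|x|\le\frac12\log n\}$ and $\{|x|\le2\log n\}$. Moments below refer to this law. In particular, a scaled report has mean $O(n^{-1/2})$, covariance $\Sigma+O(n^{-1/2})$, and bounded moments of every order.

### A.2. Scores

**Lemma A.2.** *Let $p\ge0$, $q\in\mathbb B$ and $y=x/\sqrt n$ with $|x|\le2\log n$. Consider a direction*
$$
\dot G_k=q_k(z)(z^\top y_k)^p+O(|y|^{p+1}),\qquad\dot g_k=p\,q_k(z)(z^\top y_k)^{p-1}+O(|y|^p).
$$
*Put $w_k(x)=J_k^{-1}E[Zq_k(Z)(Z^\top x_k)^p]$. The derivative of $\log\omega_n$ at $(G_b,g_b)$ in this direction is*
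$$n^{(1-p)/2}\{-\delta w(x)+O(n^{-1/2}(1+|x|)^{p+2})\}.$$

*Proof.* By (A.1), (A.2) and smoothness, the derivative of $-nH$ is $-n\,y^\top JV^{-1}\mu(\dot G)+O(n|y|^{p+2})$. This gives the term $-x^\top\Sigma^{-1}w$. By Lemma A.1(a) and (b), the derivative of $\log A_n$ is
$$\sum_k\operatorname{tr}\big(J_k^{-1}E[\dot g_kZZ^\top]\big)+O\big(\|\dot G\|+(|y|+n^{-1})\|\dot g\|\big).$$
This gives the term $\operatorname{div}w$. ∎

In $\mathcal P_L$ we have $G_{b,k}=\tau_k+v$ and $g_{b,k}=1/z^\top\beta'(\tau_k+v)$, where $v$ solves $z^\top\beta(\tau_k+v)=z^\top b_k$. We define $\omega_{n,\theta}(b)$ by (A.3) and these formulas, with $\beta(\tau_k+v)$ replaced by $\sum_{p\le2j+1}\theta_{pk}v^p$. Relations (A.1) and (A.6) hold for this polynomial model too.

In either model, perturb the curve near $\tau_k$ in the direction $a_k(u-\tau_k)^p$. Implicit differentiation gives
$$
\dot G_k=-g_{b,k}\,z^\top a_k\,v^p,\qquad\dot g_k=-g_{b,k}^2\big\{p\,z^\top a_k\,v^{p-1}+z^\top\beta''(\tau_k+v)\,\dot G_k\big\}.
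$$
Lemma A.2 applies with $q_k=-f_k^{p+1}z^\top a_k$. The derivative of $\log\omega_n$ is therefore
$$
n^{(1-p)/2}\{a^\top\ell_p(x)+O(n^{-1/2}(1+|x|)^{p+2})\}. \tag{A.7}
$$

## Appendix B. Proofs for Section 3.1

### B.1. Proof of Theorem 3.2

Let $\mathcal V$ be the space of fields $v=\sum_{p\le2j+1}v_{p,a_p}$. The block $v_k$ depends only on $x_k$. Gaussian integration by parts gives
$$
B(v):=E_\phi(\delta v)^2=E_\phi[v^\top\Sigma^{-1}v]+\sum_kE_\phi\operatorname{tr}\{(\nabla v_k)^2\}. \tag{B.1}
$$
Each trace is nonnegative, because $J_k\nabla v_k$ is symmetric. Thus $B(v)=0$ forces every homogeneous part $v_{p,a_p}$ to vanish. Since $v_{p,a}(\theta_1)=a$, all $a_p$ then vanish. Hence $\mathcal I$ is invertible.

The score $\ell_p$ is odd for even $p$ and even for odd $p$. Odd values of $p$ can therefore be omitted from (2.2) without changing $\Omega_j$.

We have $v(0)=a_0$ and $v_{0,a}\equiv a$. Write $v=c+w$, with $c$ constant and $E_\phi w=0$. Then $B(v)=c^\top\Sigma^{-1}c+B(w)$, and so
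$$
e^\top\Omega_je=\sup_{v\in\mathcal V}\frac{(e^\top v(0))^2}{B(v)}=e^\top\Sigma e+\sup_{w\in\mathcal V,\ E_\phi w=0}\frac{(e^\top w(0))^2}{B(w)}. \tag{B.2}
$$

*Part (a).* Formula (B.2) gives monotonicity and $\Omega_0=\Sigma$. For $w=v_{2,a}-E_\phi v_{2,a}$,
$$w_k(0)=-J_k^{-1}E[ZZ^\top f_k^3\,Z^\top\Sigma_{kk}Z]\,a_k .$$
This map of $a$ is invertible, so $\Omega_1-\Sigma$ is positive definite.

*Part (b).* Standardise the coordinates. Each $v_k$ is an arbitrary polynomial of degree at most $2j+1$. Expand it in Hermite polynomials as $\sum_pc_{pk}\mathrm{He}_p(x_k)$. Then
$$B(v)=\sum_pp!\,c_p^\top(R^{\circ p}\circ R^{-1}+pI)c_p,\qquad v(0)=\sum_p\mathrm{He}_p(0)\,c_p.$$
The formula follows from (B.2), because $\mathrm{He}_p(0)=0$ for odd $p$ and $\mathrm{He}_{2i}(0)^2/(2i)!=\binom{2i}i4^{-i}$.

*Part (c).* Let $e$ be a unit vector supported on block $k_0$. For centred $w\in\mathcal V$, put $y_k=J_kw_k$ and $\alpha_k^2=E_\phi|y_k|^2$. Equivalence of norms on centred polynomials of bounded degree gives $|w_k(0)|\lesssim\alpha_k$ and $E_\phi\operatorname{tr}\{(\nabla w_k)^2\}\asymp\alpha_k^2$.

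With $y_0=y_{K+1}=0$, $\tau_0=0$ and $\tau_{K+1}=1$, we have $y^\top V^{-1}y=\sum_{k=0}^K|y_{k+1}-y_k|^2/(\tau_{k+1}-\tau_k)$. Therefore
$$B(w)\asymp K\sum_{k=1}^{K-1}E_\phi|y_{k+1}-y_k|^2+\sum_{k=1}^K\alpha_k^2 .$$
Since $|\alpha_{k+1}-\alpha_k|^2\le E_\phi|y_{k+1}-y_k|^2$, the Cauchy–Schwarz inequality gives
$$\alpha_{k_0}^2\le K^{-1}\sum_k\alpha_k^2+\sum_{k<K}|\alpha_{k+1}^2-\alpha_k^2|\lesssim K^{-1/2}B(w).$$
This is the upper bound.

For the lower bound, take $w$ as in part (a) with $a_k=(1-|k-k_0|/\sqrt K)_+\,\bar a$. Choose the bounded vector $\bar a$ so that $e^\top w(0)=1$. Both $f_k$ and $J_k$ are Lipschitz in the level, and $E_\phi|x_{k+1}-x_k|^2\lesssim1/K$. Thus $E_\phi|y_{k+1}-y_k|^2\lesssim1/K$. Only $O(\sqrt K)$ blocks are nonzero, so $B(w)\lesssim\sqrt K$. ∎

### B.2. Proof of Theorem 3.1(i)

The condition on $S$ is $S=o(n^{2j+1})$. Let $\theta$ be the true Taylor coefficients and $u$ their rescaled version. We have $J_k\theta_{1k}=E[Z]$ and $\Sigma_{kk}=\tau_k(1-\tau_k)J_k^{-2}$. The moment bounds following (A.6) therefore give
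$$\sqrt n|\theta_0^\circ-\theta_0|+|\theta_1^\circ-\theta_1|=O_P(S^{-1/4}+n^{-1/2}).$$
Thus $\theta\in\Theta_N$ with probability tending to one. We condition on such a pilot.

The true $G_b$ and $g_b$ differ from their polynomial versions by $O(|y|^{2j+2})$ and $O(|y|^{2j+1})$. The derivative of $H$ between them is $O(|y|)$. By Lemma A.1(a),
$$\big|\log\{\omega_n(G_b,g_b)/\omega_{n,\theta}(b)\}\big|\le Cn^{-(2j+1)/2}(1+|x|)^{2j+3}.$$
Hence $E\bar h=\Gamma(u)+o(S^{-1/2})$. By (A.6) and Lyapunov's theorem,
$$\sqrt S\,\mathcal I^{1/2}\{\bar h-\Gamma(u)\}\rightsquigarrow\mathcal N(0,I).$$

By (A.6), (A.7) and continuity in $\theta_1$, the Jacobian of $\Gamma$ is $\mathcal I^{-1}E_\phi[\ell\ell^\top]+o(1)=I+o(1)$, uniformly on $\Theta_N$. This set is convex, so
$$\Gamma(\hat u)-\Gamma(u)=\hat u-u+o(|\hat u-u|).$$
By the definition of $\hat u$, the left side has norm at most $2|\bar h-\Gamma(u)|$. Thus $\hat u-u=O_P(S^{-1/2})$, and
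$$\tilde u-u=\bar h-\Gamma(u)+o_P(S^{-1/2}).$$
The first $d$ coordinates give the claim. ∎

### B.3. Proof of Theorem 3.1(ii) and (iii)

Let $\chi$ be a smooth function with small support that equals one near zero. For $a=(a_0,a_2,\dots,a_{2j})$, let $P_{N,a}$ have the curve
$$\beta(u)+S^{-1/2}\sum_k\chi(u-\tau_k)\sum_{p=0,2,\dots,2j}n^{(p-1)/2}a_{pk}(u-\tau_k)^p.$$
Its target is $\theta_0+a_0/\sqrt N$, and $\theta_1$ is unchanged.

In part (ii) we have $S\gtrsim n^{2j-1}$, so $P_{N,a}\in\mathcal P_L$ for all $a$ in a fixed neighbourhood of zero. In part (iii), the perturbation tends to zero in $C^L$ for every $a$.

Restrict $\ell$ and $\mathcal I$ to even $p$, and restrict the reports to $|x|\le\log n$. Integrate (A.7) along the segment from $0$ to $a$. The log likelihood ratio of one report is
$$\lambda=S^{-1/2}\{a^\top\ell(x)+O(n^{-1/2}(1+|x|)^{2j+2})\}.$$
It tends to zero uniformly. Moreover $Ee^\lambda=1$ and $S\,E\lambda^2\to a^\top\mathcal Ia$, whence $S\,E\lambda\to-a^\top\mathcal Ia/2$. The log likelihood ratio of all reports is therefore
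$$a^\top\Delta_N-\tfrac12a^\top\mathcal Ia+o_P(1),\qquad\Delta_N\rightsquigarrow\Delta\sim\mathcal N(0,\mathcal I). \tag{B.3}$$

When (B.3) holds for all $a$, the local asymptotic minimax theorem bounds the risk for $e^\top a_0$ below by that of a $\mathcal N(0,e^\top\Omega_je)$ error, for each bounded subconvex loss (van der Vaart and Wellner, 1996, Theorem 3.11.5). Apply it to truncated squared loss and let the truncation level grow. This proves (iii).

For (ii), pass to a subsequence along which $(\sqrt N(\tilde\theta-\theta_0),\Delta_N)\rightsquigarrow(T,\Delta)$ under $P$. By Le Cam's third lemma, the limit under $P_{N,a}$ is obtained by tilting with $\exp(a^\top\Delta-a^\top\mathcal Ia/2)$. Since the rule is centred,
$$E\big[T\exp(a^\top\Delta-a^\top\mathcal Ia/2)\big]=a_0\quad\text{for }a\text{ near }0.$$
If $E(e^\top T)^2<\infty$, we may differentiate at zero to obtain $E[(e^\top T)\Delta]=(e,0,\dots,0)$. The Cauchy–Schwarz inequality gives $E(e^\top T)^2\ge e^\top\Omega_je$. ∎

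### B.4. Proof of Corollary 3.3

If $S=o(n)$, the mean $O(n^{-1/2})$ of a scaled report is $o(S^{-1/2})$. Lyapunov's theorem gives the oracle rule for the average. Otherwise $S\gtrsim N^{1/2}$ along a subsequence, and Theorems 3.1(ii) and 3.2(a) exclude the oracle rule. ∎

## Appendix C. Proofs for Section 3.2

Let $\mathbb P_p$ be the space of forms of degree $p$ in $z$. On $\mathcal Z$, these are the polynomials of degree at most $p$ in $X$. For a bounded function $\gamma$, put $w_p[\gamma](x)=J^{-1}E[Z\gamma(Z)(Z^\top x)^p]$. We use two facts.

**(F1)** The map $\gamma\mapsto E[\gamma Z^{\otimes p}]$ is a bijection from $\mathbb P_p$ onto the symmetric $p$-tensors. It is injective because $X$ has a density, and the dimensions agree.

**(F2)** For positive definite $A$, the map $T\mapsto T(Ax,x,\dots,x)$ is a bijection from symmetric $p$-tensors onto forms of degree $p$. In an eigenbasis of $A$, it multiplies each coefficient of $T(x,\dots,x)$ by a positive number.

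Here $V=\tau(1-\tau)I$. Consequently, as $\gamma$ ranges over $\mathbb P_{p+1}$, the leading term $x^\top\Sigma^{-1}w_p[\gamma](x)$ of $\delta w_p[\gamma]$ ranges bijectively over the forms of degree $p+1$.

### C.1. Proof of Theorem 3.4(ii) and (iii)

The bound for $\bar\beta$ follows from the moments stated after (A.6).

Let $\tau=1/2$. Then $\mathcal M_{1-G}(t)=\mathcal M_G(-t)$ and $\mathcal W_g(-t)=\mathcal W_g(t)$. Hence $H$ and $A_n$ are even functions of $G-1/2$. Put $\gamma=\partial_y^2F(0|\cdot)/2$ and $w=w_2[\gamma]$. Expand $H(G_b)$ to order four in $y$, and $\log A_n(G_b,g_b)$ to order two. Using evenness and Lemma A.1(b), we obtain
$$
n^{-m/2}\omega_n=\phi(x)\{1-n^{-1/2}\delta w(x)+n^{-1}e_n(x)+O(n^{-3/2}(1+|x|)^9)\}
$$
on $|x|\le\log n$. Here $e_n$ is an even polynomial of degree at most six with bounded coefficients.

Work in an eigenbasis of $\Sigma=J^{-2}/4$, and put $C=E[\gamma Z^{\otimes3}]$. Since $E_\phi[h\,\delta w]=E_\phi[w^\top\nabla h]$, the mean and third cumulant of a scaled report are, up to $O(n^{-3/2})$,
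$$
\mathrm{mean}_i=-\frac{2\sigma_i}{\sqrt n}\sum_lC_{ill}\sigma_l^2,\qquad\kappa_{ikl}=-\frac{4C_{ikl}}{\sqrt n}\sigma_i^2\sigma_k^2\sigma_l^2\Big(\frac1{\sigma_i}+\frac1{\sigma_k}+\frac1{\sigma_l}\Big).
$$
Eliminating $C$ gives $\mathrm{mean}=\Lambda_\Sigma\kappa$, where $(\Lambda_\Sigma\kappa)_i=\sum_l\kappa_{ill}/\{2\sigma_l(\sigma_l+2\sigma_i)\}$. Both displayed maps of $C$ are polynomial in $\Sigma^{1/2}$, and the second is invertible. Thus $\Lambda_\Sigma$ is smooth in $\Sigma$, even at repeated eigenvalues.

The sample covariance of the scaled reports $x^s$ is $\Sigma+O_P(S^{-1/2}+n^{-1})$. Their third sample cumulant is $O_P(S^{-1/2}+n^{-1/2})$. Let $\mathrm{He}(x)_{ikl}=x_ix_kx_l-\Sigma_{ik}x_l-\Sigma_{il}x_k-\Sigma_{kl}x_i$ and $\psi(x)=x-\Lambda_\Sigma\mathrm{He}(x)$. Linearising (2.3) gives
$$
\sqrt n(\check\beta-\beta)=\frac1S\sum_s\{\psi(x^s)-E\psi(x^s)\}+o_P(S^{-1/2})+O_P(n^{-3/2}).
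$$
This proves (ii) and the asymptotic normality in (iii). Orthogonality of Hermite polynomials gives the stated covariance.

For optimality, shift $\beta$ by $a/\sqrt N$ and add $(n/S)^{1/2}\chi(y)\gamma(z)y^2$ to $F$, where now $\gamma\in\mathbb P_3$ is arbitrary and small. By Lemma A.2, the argument of Appendix B.3 applies with scores $\delta a-\delta w_2[\gamma]$. These span the odd polynomials of degree at most three, so their span contains the components of $\psi$. Also $E_\phi[\psi\,\delta a]=a$ and $E_\phi[\psi\,\delta w_2[\gamma]]=0$. The resulting information bound is therefore $E_\phi[\psi\psi^\top]$. ∎

### C.2. Proof of Theorem 3.4(i)

The term $N^{-1/2}$ follows from the two-point bound for normal location models, even with the full data. For the term $n^{-r}$, we construct two models whose reports are indistinguishable and whose coefficients differ by $cn^{-r}$.

*Step 1: matching the densities.* By (A2), we can fix an integer $D>2r$ such that $Sn^{-(D-1)/2}(\log n)^{D+1}\to0$. Let $F_0$ be the normal error law in the class. Let $q\in\mathbb P_{2r+1}$ be orthogonal to $\mathbb P_{2r}$ in $L^2$ of the design law; it will be chosen in Step 4. Consider
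$$
F(y|z)=F_0(y)+\chi(y)\Big\{\sum_{p=1}^{D-1}\gamma_p(z)y^p+\lambda q(z)y^r\Big\},\qquad\gamma_p\in\mathbb P_{p+1},
$$
with parameters $\vartheta=(\beta,\gamma_1,\dots,\gamma_{D-1})$ and $\lambda$. Small parameters give models in $\mathcal Q_L$. Start at $\vartheta^*=(0,\gamma_1^*,0,\dots,0)$ and $\lambda=0$. By (F1), we can choose $\gamma_1^*$ so that $J$ is any prescribed symmetric matrix near $F_0'(0)I$.

Let $\Psi_n(\vartheta,\lambda)$ collect the derivatives of orders $1,\dots,D$ of $b\mapsto-n^{-1}\log\omega_n(G_b,g_b)$ at $b=0$. By Lemma A.1(a), $\Psi_n=\Psi+O(n^{-1})$ in $C^2$, where $\Psi$ is defined in the same way from $H(G_b)$.

At the starting point, the derivative of $H(G_b)$ in the direction $\dot\beta$ is $-b^\top\Sigma^{-1}\dot\beta+O(|b|^2)$. In the direction $\dot\gamma_p$ it is $b^\top\Sigma^{-1}w_p[\dot\gamma_p](b)+O(|b|^{p+2})$. Thus $\partial_\vartheta\Psi$ is block triangular, and it is invertible by (F1) and (F2).

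The implicit function theorem gives a fixed $\lambda_0>0$ and curves $\vartheta_n(\lambda)$, $0\le\lambda\le\lambda_0$, along which $\Psi_n$ is constant. They start at $\vartheta^*$ and have uniformly bounded derivatives. The equations of order one give $\beta_n(\lambda)=O(n^{-1})$. Those of order two then give $J_n(\lambda)=J+O(n^{-1})$. By Taylor's theorem,
$$
\frac d{d\lambda}\log\omega_n(G_b,g_b)=c_n(\lambda)+O(n|b|^{D+1}), \tag{C.1}
$$
where $c_n$ does not depend on $b$.

Integrate (C.1) in $\lambda$ and normalise on $|b|\le n^{-1/2}\log n$. The laws of one report at the two ends of the curve differ by $O(n^{-(D-1)/2}(\log n)^{D+1})=o(1/S)$ in total variation. The joint laws of all reports therefore differ by $o(1)$. It remains to show that $|\beta_n(\lambda_0)|\ge cn^{-r}$.

*Step 2: the score of $q$.* Fix $x$, put $b=x/\sqrt n$ and $y=b-\beta_n$, and differentiate (A.3) in $\lambda$ with $\vartheta$ held fixed. We may also hold $t_G$ fixed, because a derivative in $t_G$ integrates to an exponentially small boundary term.

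We have $\dot G=q(z)(z^\top y)^r$ and $\dot g=rq(z)(z^\top y)^{r-1}$. Let $U$ be uniform on $(-\tau,1-\tau]$. Then $\dot{\mathcal M}(t)=E[\dot G(Z)\,t^\top Z\,e^{Ut^\top Z}]$. Since $m\ge2$, each $U_{1i}$ in $\mathcal W$ has the law of $U$. The squared determinant in $\mathcal W$ is quadratic in each $Z_i$.

In both $\dot{\mathcal M}$ and $\dot{\mathcal W}$, orthogonality of $q$ to $\mathbb P_{2r}$ thus removes the terms of order below $r$ from the exponential that accompanies $q$. With $\varkappa=E[U^r]/r!$ and $J_g=E[g_bZZ^\top]$, we obtain
$$
\dot{\mathcal M}(t)=\varkappa E[q\,(Z^\top y)^r(t^\top Z)^{r+1}]+O(|y|^r|t|^{r+2}),
$$
$$
\dot{\mathcal W}(t)=\varkappa\,\mathcal W(0)\,E[rq\,(Z^\top y)^{r-1}(t^\top Z)^rZ^\top J_g^{-1}Z]+O(|y|^{r-1}|t|^{r+1}).
$$
Note that $\varkappa=1/2-\tau\ne0$ if $r=1$, and $\varkappa=1/24$ if $r=2$.

Up to an exponentially small error, the derivative of $\log\omega_n$ is
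$$\frac{\int(\dot{\mathcal W}+\nu\mathcal W\dot{\mathcal M}/\mathcal M)\,\varphi_G^\nu\,d\eta}{\int\mathcal W\varphi_G^\nu\,d\eta}.$$
Substitute $\eta=\xi/\sqrt n$ and use dominated convergence. By (A.2), this replaces $\sqrt n\,t$ by $\zeta=-V^{-1}Jx+\mathrm i\xi$, averaged over $\xi\sim\mathcal N(0,V^{-1})$.

Put $\partial_z=(J^{-1}z)^\top\nabla$. The identity $E_\xi e^{z^\top\zeta}=\phi(x+J^{-1}z)/\phi(x)$ gives $E_\xi(z^\top\zeta)^l=\partial_z^l\phi/\phi$. Hence, uniformly in $\lambda$,
$$
n^{r-1/2}\frac{\partial}{\partial\lambda}\log\omega_n\to\ell^*(x):=\frac{\varkappa}{\phi(x)}E\big[q(Z)\,\partial_Z\{(Z^\top x)^r\partial_Z^r\phi(x)\}\big].
$$
This is an odd polynomial of degree at most $2r+1$.

*Step 3: the velocity of the curve.* Multiply (C.1) by $n^{r-1/2}$ and evaluate it at $b=x/\sqrt n$. The remainder vanishes because $D>2r$. Let $x$ run over a finite set on which interpolation by polynomials of degree at most $D$ is unique. This gives a linear system for $n^r\dot\beta_n$, $n^{r-p/2}\dot\gamma_{p,n}$ and $n^{r-1/2}c_n$.

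By Lemma A.2, the matrix of this system converges uniformly in $\lambda$. Its limit is invertible, since the constants, the $\delta a$ and the $\delta w_p[\gamma_p]$ decompose the polynomials of degree at most $D$ into a direct sum. Therefore $n^r\dot\beta_n(\lambda)\to b^*$ uniformly in $\lambda$, where
$$
\delta b^*-\sum_p\delta w_p[\gamma_p^\dagger]+\ell^*=\text{constant} \tag{C.2}
$$
for some $\gamma_p^\dagger\in\mathbb P_{p+1}$. By degree and parity, only even $p\le2r$ occur.

Suppose $\psi$ is an odd polynomial such that $E_\phi[(z^\top x)^p\partial_z\psi]=0$ for all $z$ and all even $p$ with $2\le p\le2r$. Multiply (C.2) by $\psi\phi$ and integrate by parts. This yields
$$
b^{*\top}E_\phi\nabla\psi=(-1)^r\varkappa\,E[q(Z)\Pi(Z)],\qquad\Pi(z)=E_\phi\big[\partial_z^r\{(z^\top x)^r\partial_z\psi\}\big]. \tag{C.3}
$$
The function $\Pi$ is a form of degree $2r+1$.

*Step 4: the velocity is nonzero.* Choose $J$ with two distinct eigenvalues, and let $\varrho\ne1$ be their ratio. Standardise $x$ in an eigenbasis of $J$. Then $z^\top x$ becomes $a^\top x$, where $a$ is an invertible linear function of $z$. Up to a constant factor, $\partial_z$ becomes the derivative along $v=Aa$, where $A=\operatorname{diag}(1,\varrho,\dots)$ is proportional to $J$.

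An odd polynomial $\psi$ of degree at most five is specified by the symmetric tensors $\Phi_i=E_\phi\nabla^i\psi$, $i=1,3,5$. By (F2), we may choose
$$
\Phi_1(v)=a_1,\qquad\Phi_3(v,a,a)=-|a|^2a_1,\qquad\Phi_5(v,a,a,a,a)=3|a|^4a_1 .
$$
Gaussian integration by parts shows that the conditions on $\psi$ for $p=2$ and $p=4$ are
$$\Phi_3(v,a,a)+|a|^2\Phi_1(v)=0,\qquad \Phi_5(v,a,a,a,a)+6|a|^2\Phi_3(v,a,a)+3|a|^4\Phi_1(v)=0.$$
Both hold. Comparing coefficients gives $(\Phi_3)_{122}=-1/(1+2\varrho)$ and $(\Phi_5)_{12222}=3/(1+4\varrho)$.

For $r=1$, the form $\Pi$ is a nonzero multiple of $(a^\top v)\Phi_1(v)+\Phi_3(v,v,a)$. Its coefficient of $a_1a_2^2$ is
$$\varrho-\frac{\varrho^2+2\varrho}{1+2\varrho}=\frac{\varrho(\varrho-1)}{1+2\varrho}\ne0 .$$
For $r=2$, it is a nonzero multiple of
$$2(a^\top v)^2\Phi_1(v)+4(a^\top v)\Phi_3(v,v,a)+|a|^2\Phi_3(v,v,v)+\Phi_5(v,v,v,a,a).$$
Its coefficient of $a_1a_2^4$ is
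$$\varrho^2\Big\{2-\frac{4\varrho+11}{1+2\varrho}+\frac{9+6\varrho}{1+4\varrho}\Big\}=\frac{12\varrho^3(\varrho-1)}{(1+2\varrho)(1+4\varrho)}\ne0 .$$
Thus $\Pi\not\equiv0$ in both cases.

Replacing $J$ by $OJO^\top$, with $O$ orthogonal, replaces $\Pi(z)$ by $\Pi(O^\top z)$. We may therefore assume that $\Pi$ does not vanish identically on $\{z_1=0\}$. Then $\Pi(1,X)$ has degree exactly $2r+1$ in $X$.

Let $q$ be $\Pi$ minus its projection onto $\mathbb P_{2r}$. Then $E[q\Pi]=E[q^2]>0$, and (C.3) gives $b^*\ne0$. Hence $n^r\beta_n(\lambda_0)\to\lambda_0b^*\ne0$. The two-point bound, applied to the two ends of the curve, completes the proof. ∎
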